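# Approaching the Accuracy-Group Robustness Frontier with the Fewest Group Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

The training distribution that best trades average risk against worst-group risk depends on who belongs to which group, and unlabelled pools rarely record this. We ask how many group annotations a data collector needs to come within a factor $r$ of a collector who knows the groups. We consider a $d$-dimensional Gaussian process output layer whose risk is the $p$-th power of its predictive variance. There are $K$ arbitrary groups of prevalence at least $\gamma$, and the worst group has weight $1-\omega$. With $\Gamma=(1-\omega)/\gamma$, the answer is

$$\Theta_p\Big(\Gamma\Big[\frac{d}{r^{1+1/p}}+\frac{\ln\min\{K,1+\Gamma\}}{r\ln r}\Big]\Big).$$

This holds from a constant $r$ up to a constant fraction of the ratio attainable without annotations. One rule, which annotates in proportion to model uncertainty, attains the bound for all $\omega$ and $r$ simultaneously. With $o(d)$ annotations we find the exact limiting ratio, and show that it is attained by optimizing average accuracy alone.

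## 1 Introduction

**Accuracy-Group Robustness Frontier:** Liu et al. (2023) proposed improving the trade-off between average and worst-group risk by changing the training data. Under the scaling law of Rolf et al. (2021), they characterized the optimal allocation of labels among known groups. Their method, Introspective Self-play (ISP), pursues this allocation by active learning, using the variance of a Gaussian process (GP) layer as one of its signals. The unlabelled pool never carries group annotations. The variant ISP-Identity sees them on the labelled set, and ISP-Gap sees none.

**Goal:** Their theorem and their two variants thus assume three different amounts of group information. We ask: *given perfectly calibrated uncertainty, how many group annotations does it take to approach the best frontier?*

**Challenges with Unrestricted Groups:** Membership may depend arbitrarily on the input, so it cannot be learned from a number of annotations independent of the pool size. Groups also share features, so the most useful labels for a group may lie outside it.

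**Contributions:**

- **Method.** We give an annotation rule that uses the predictive variance and never fits a group classifier (Section 2).
- **Annotation Complexity.** We determine the number of annotations needed, up to factors depending only on $p$. The lower bound covers all adaptive randomized rules (Theorem 1).
- **Exact Price of Scarce Annotations.** We find the optimal constant when annotations are few compared with $d$ (Theorem 2). Standard group-blind surrogates can be much worse (Proposition 3).

Earlier work is discussed in Appendix A.

**Notation and Problem Setup.** A finite pool carries a distribution $P$, an embedding $h(x)\in\mathbb R^d$ that is not identically zero, and noise variances $\sigma^2(x)>0$. An *allocation* $\alpha$ is a probability vector on the pool. It assigns $n\alpha(x)$ labels to $x$, and as in Liu et al. these counts may be fractional. Under a standard Gaussian prior, the posterior precision and predictive variance are

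$$N_\alpha=I+n\sum_x\alpha(x)\frac{h(x)h(x)^\top}{\sigma^2(x)},\qquad v_\alpha(x)=h(x)^\top N_\alpha^{-1}h(x).$$

The excess risk at $x$ is $v_\alpha(x)^p$ for a fixed $p>0$. For $p=1$ this is the exact Bayes excess squared error. With one-hot features and a diffuse prior it becomes $c_x(\alpha(x)n)^{-p}$, the allocation-dependent term of the scaling law. Points with $h(x)=0$ contribute zero to all the risk expressions below.

The group $G\in\{1,\dots,K\}$ has an unknown, arbitrary conditional law $P(g\mid x)$. The prevalences $\gamma_g\ge\gamma$ are known, and $2\le K\le1/\gamma$. Write

$$R(\alpha)=E[v_\alpha(X)^p],\qquad R_g(\alpha)=E[v_\alpha(X)^p\mid G=g],\qquad W(\alpha)=\max_gR_g(\alpha).$$

*Annotating* $x$ returns an independent draw from $P(\cdot\mid x)$. Labels are independent of groups given $x$. The positive constants $C_p,c_p$ depend only on $p$ and may change between occurrences.

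## 2 Method

The method starts from two allocations that ignore groups and refines their mixture in rounds. Mixing loses little, because for $k\ge1$,

$$\alpha\ge\beta/k\quad\Longrightarrow\quad N_\alpha\succeq N_\beta/k\quad\Longrightarrow\quad v_\alpha\le kv_\beta.\tag{1}$$

### 2.1 Group-blind Initialization

Let $\alpha^\circ$ minimize $R$, with value $A$, and let $\alpha^D$ maximize $\ln\det N_\alpha$. The classical optimality conditions of experimental design give the following.

**Proposition 1 (Guarantees without Annotations).** *For every allocation $\alpha$:*

*(I)* $E[v_{\alpha^\circ}^{p+1}/v_\alpha]\le A$.

*(II)* $\operatorname{tr}(N_{\alpha^D}^{-1}N_\alpha)\le d$, *and hence* $v_{\alpha^D}\le d\,v_\alpha$.

Appendix B gives the short proof.

### 2.2 Uncertainty-proportional Annotation

Given an allocation $\alpha$, draw $x_1,\dots,x_\ell$ independently with probabilities $P(x)v_\alpha(x)^p/R(\alpha)$, and obtain annotations $g_1,\dots,g_\ell$. For each fixed $\beta$, an unbiased estimate of $R_g(\beta)$ is

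$$\hat R_g(\beta)=\frac{R(\alpha)}{\gamma_g\ell}\sum_{i=1}^\ell 1[g_i=g]\Big(\frac{v_\beta(x_i)}{v_\alpha(x_i)}\Big)^p.\tag{2}$$

It is convex in $\beta$, since $1/v_\beta(x)=\min\{z^\top N_\beta z:z^\top h(x)=1\}$ is concave.

**Method Summary.** Set $\alpha_0=(\alpha^\circ+\alpha^D)/2$. For $j=1,2,\dots$, while the annotation budget permits:

1. Form (2) with $\alpha=\alpha_{j-1}$ and $\ell=2^j$ fresh annotations.
2. Let $\beta_j$ minimize $\max_g\hat R_g(\beta)$.
3. Set $\alpha_j=(\alpha_0+\alpha_{j-1}+\beta_j)/3$.

Return the last $\alpha_j$. By (1), its average risk is always at most $6^pA$.

## 3 Theoretical Analysis: The Value of Group Annotations

A *rule* knows the whole instance except $P(g\mid x)$. It makes at most $m$ annotations, possibly adaptively and at random, and returns an allocation $\hat\alpha$.

**Definition 1 (Frontier Risk).** For $\omega\in[0,1)$, let

$$F_\omega(\hat\alpha)=\omega\,E R(\hat\alpha)+(1-\omega)\max_gE R_g(\hat\alpha),\qquad F^*_\omega=\min_\alpha F_\omega(\alpha).$$

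The expectation is taken inside the maximum, as in the proof of Theorem 1 of Liu et al. Proposition 2 treats the other order.

**Definition 2 (Price and Annotation Complexity).** The price $\Pi(m)$ is the infimum over rules of the supremum of $F_\omega(\hat\alpha)/F^*_\omega$ over instances with parameters $d,K,\gamma$. The annotation complexity is $m^*(r)=\min\{m:\Pi(m)\le r\}$.

Put $\Gamma=(1-\omega)/\gamma$ and $\bar K=\min\{K,1+\Gamma\}$.

**Theorem 1 (Annotation Complexity of the Frontier).** *For each $p>0$ there are constants $r_p\ge 2$ and $c_p>0$ such that, whenever $r_p\le r\le c_p\min\{d^p,\Gamma^{p/(p+1)}\}$,*

$$m^*(r)=\Theta_p\Big(\Gamma\Big[\frac d{r^{1+1/p}}+\frac{\ln\bar K}{r\ln r}\Big]\Big).$$

*The method of Section 2 attains this bound without knowing $\omega$ or $r$. For $r\ge\min\{d^p,1+\Gamma^{p/(p+1)}\}$, we have $m^*(r)=0$.*

The first term is the cost of finding the directions in which a group needs data. The second is the cost of distinguishing that group from others that look underserved by chance. Neither depends on the pool size, the conditioning of the features, or the complexity of the groups. The proofs are in Appendices C and D.

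In particular, order $\Gamma(d+\ln\bar K)$ annotations give a constant ratio. The same order suffices when only labelled examples can be annotated, as in ISP-Identity, provided $m\le n/2$. One labels the annotated points and spends the remaining budget according to $\hat\alpha$, losing a factor of at most $2^p$.

**Proposition 2 (Realized Worst Group).** *If $\max_gER_g(\hat\alpha)$ is replaced by $EW(\hat\alpha)$, the lower bound of Theorem 1 still holds. The upper bound holds with $(\ln K)/r$ as the second term in the bracket.*

**Analyzing the scarce-annotation regime.** Define

$$\Psi(x,y)=\omega(x+y)+(1-\omega)\max\Big\{\frac x\gamma,\frac y{1-\gamma}\Big\},\qquad
\Pi_0=\sup_{0<s,\tau<1}\frac{\omega+\Gamma s}{\Psi\big(\frac{s^{p+1}}{\tau^p},\frac{(1-s)^{p+1}}{(1-\tau)^p}\big)}.$$

**Theorem 2 (Optimizing Accuracy Alone is Minimax).** *On every instance, $F_\omega(\alpha^\circ)\le\Pi_0F_\omega^*$, and $\Pi_0\le1+\Gamma^{p/(p+1)}$. If $d\to\infty$ and $m=o(d)$ with the other parameters fixed, then $\Pi(m)\to\Pi_0$. For $p=1$,*

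$$\Pi_0=\begin{cases}\frac12\Big(1+\sqrt{1+(1-\omega)^2(1-\gamma)/\gamma}\Big),&2\omega(1-\gamma)\le1,\\[2mm]
\dfrac{(\sqrt{\omega+\Gamma}+\sqrt\omega)^2}{4\sqrt{\omega(\omega+\Gamma)}},&2\omega(1-\gamma)\ge1.\end{cases}$$

In this regime no acquisition signal, including an estimated underrepresentation score, improves on the limiting worst-case ratio of $\alpha^\circ$. The proof is in Appendix E.

## 4 Comparison with Baselines

**Proposition 3 (Standard Surrogates).** *Fix $p,\omega,\gamma,K$.*

*(I) Minimizing the largest predictive variance can have ratio arbitrarily close to $d^p$.*

*(II) Minimizing the largest risk over all subpopulations of mass $\gamma$ (the conditional value at risk, CVaR) has worst-case ratio exactly $1/\gamma$ when $d$ is unrestricted.*

*(III) A rule that annotates independent draws from $P$ has worst-case ratio at least $\Pi_0-o(1)$ as $d\to\infty$, however large $m$ is.*

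For $p=1$, $\omega=0$ and $\gamma=0.01$, optimizing accuracy alone loses a factor of at most $5.5$ in worst-group risk. CVaR can lose a factor approaching $100$, because it may spend the budget on a subpopulation that is none of the actual groups. Propositions 2 and 3 are proved in Appendix F.

## 5 Conclusion

Calibrated uncertainty cannot replace group information in the worst case. It does identify which examples to annotate, and using it this way is optimal up to constants at every trade-off level.

**Future Directions.** The analysis assumes a fixed embedding, known prevalences and fractional allocations, so it does not describe the representation learning in ISP. Ratios close to $1$ remain open, as does the logarithmic gap in the second term of Proposition 2.

## A Related Work

**Data collection with known groups.** Rolf et al. (2021) and Liu et al. (2023) derive optimal allocations among given groups. Shekhar et al. (2021), Abernethy et al. (2022) and Aznag et al. (2026) sample adaptively from groups that they can select. Harding et al. (2026) obtain minimax sampling plans for mixed sources whose group compositions are known, or known to small relative error. Here the compositions are unknown and generally cannot be estimated to such accuracy. To our knowledge, the annotation complexity of choosing an allocation has not been determined before.

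**Robustness with few annotations.** Hashimoto et al. (2018) and Martinez et al. (2021) protect all sufficiently large subpopulations. Their guarantees concern absolute risk, whereas Proposition 3 compares with the optimum for the actual groups. Sohoni et al. (2021) and Lokhande et al. (2022) use partial annotations to train on a fixed dataset.

**Fair allocation and design.** Bertsimas et al. (2012) bound the loss in minimum utility from optimizing a power mean. The upper bound in Theorem 2 uses the same first-order idea, and for $\omega=0$ and equal prevalences it corresponds to their price of efficiency. The additions here are the dependence on $\omega$ and the matching bound against all rules. Proposition 1(II) is the argument of Kiefer and Wolfowitz (1960). Ruan et al. (2021) learn designs from samples in the different setting of random action sets.

**Techniques.** The trace-norm estimate in Appendix C is the elementary side of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). The truncated second moment method in Appendix D is standard in sparse detection (e.g., Addario-Berry et al., 2010).

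## B Proof of Proposition 1

Put $M=N_{\alpha^\circ}$. The derivative of $R$ at $\alpha^\circ$ toward $\alpha$ is nonnegative, which gives

$$E[v_{\alpha^\circ}^{p-1}\,h^\top M^{-1}N_\alpha M^{-1}h]\le A.$$

By Cauchy–Schwarz, $v_{\alpha^\circ}^2\le v_\alpha\cdot h^\top M^{-1}N_\alpha M^{-1}h$. This proves (I).

Differentiating $\ln\det$ at $\alpha^D$ gives $\operatorname{tr}(N_{\alpha^D}^{-1}N_\alpha)\le d$. Hence $N_\alpha\preceq dN_{\alpha^D}$, which proves (II). ∎

## C Proof of Theorem 1: Upper Bound

Let $\alpha^*$ minimize $F_\omega$. Write $v_*=v_{\alpha^*}$ and $B=F^*_\omega/(1-\omega)$. Since $R\le W$, we have $A\le R(\alpha^*)\le F_\omega^*$. Therefore

$$R_g(\alpha^*)\le B,\qquad\sum_gR_g(\alpha^*)\le\Gamma B,\qquad A/\gamma\le\Gamma B.\tag{3}$$

Fix $\rho\in[2,d]$. Consider one round, conditionally on the past, with input $\alpha$, output $\alpha'$ and $\ell$ annotations. Let $\hat W=\min_\beta\max_g\hat R_g(\beta)$. Since $\alpha\ge\alpha^\circ/6$,

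$$b_g:=\frac{R(\alpha)}{\gamma_g\ell}\le b:=\frac{6^p\Gamma B}\ell.$$

**Reduction to a matrix deviation.** Let $U=\{x:h(x)\ne0,\ v_\alpha(x)\ge\rho v_*(x)\}$. On $U$, define the unit vectors $u=N_\alpha^{-1/2}h/\sqrt{v_\alpha}$ and the measures

$$\mu(x)=P(x\mid G=g)\,v_\alpha(x)^p,\qquad\hat\mu=b_g\sum_i1[g_i=g,\ x_i\in U]\,\delta_{x_i}.$$

Then $E\hat\mu=\mu$ and $\mu(U)\le R_g(\alpha)$. Put

$$\Sigma=\int uu^\top d\mu,\qquad\hat\Sigma=\int uu^\top d\hat\mu,\qquad Z_g=\|\hat\Sigma-\Sigma\|_1,$$

where $\|\cdot\|_1$ is the trace norm.

The ratio $y=v_{\alpha'}/v_\alpha$ equals $u^\top Vu$ for $V=N_\alpha^{1/2}N_{\alpha'}^{-1}N_\alpha^{1/2}$. Although $V$ depends on the sample, (1) always gives $0\preceq V\preceq3I$. Thus

$$\int y\,d\mu\le\int y\,d\hat\mu+3Z_g,\qquad\hat\mu(U)\le\mu(U)+Z_g.$$

Choose $c,c'$, depending only on $p$, so that $y^p\le\frac1{16}+cy$ and $cy\le\frac1{16}+c'y^p$ on $[0,3]$. Then

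$$\int y^p\,d\mu\le\tfrac18\mu(U)+c'\int y^p\,d\hat\mu+(3c+\tfrac1{16})Z_g.$$

The left side is the contribution of $U$ to $R_g(\alpha')$. On the right, $\int y^pd\hat\mu\le\hat R_g(\alpha')\le3^p\hat W$ by (1). Outside $U$ we have $v_{\alpha'}\le3\rho v_*$. Hence, for every sample,

$$R_g(\alpha')\le\tfrac18R_g(\alpha)+C_p(\rho^pB+\hat W+Z_g).\tag{4}$$

**Upper bound for $EZ_g$.** The matrix $\hat\Sigma$ is a sum of independent matrices $\xi_i$ with $\xi_i^2=b_g\xi_i$. Hence $E(\hat\Sigma-\Sigma)^2\preceq b\Sigma$. The trace of the square root is concave and monotone, so $EZ_g\le\sqrt b\operatorname{tr}\Sigma^{1/2}$.

Let $H=N_\alpha^{-1/2}N_{\alpha^*}N_\alpha^{-1/2}$. Since $\alpha\ge\alpha^D/6$, Proposition 1 gives $\operatorname{tr}H\le6d$. On $U$ we have $u^\top H^{-1}u=v_*/v_\alpha\le1/\rho$. By Cauchy–Schwarz,

$$EZ_g\le\sqrt{b\,\operatorname{tr}H\,\operatorname{tr}(\Sigma H^{-1})}\le\sqrt{6bd\,R_g(\alpha)/\rho}.\tag{5}$$

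**Upper bound for $E\hat W$.** Taking $\beta=(\alpha+\alpha^*)/2$ shows that $\hat W\le2^p\max_gY_g$, where

$$Y_g=b_g\sum_i1[g_i=g]\min\{1,v_*(x_i)/v_\alpha(x_i)\}^p,\qquad EY_g\le R_g(\alpha^*).$$

Place the groups successively in bins, closing a bin once its total mean reaches $B$. By (3), there are at most $\bar K$ bins, each of total mean at most $2B$.

The sum $Y$ over a bin is a sum of independent terms in $[0,b]$. So $Ee^{\lambda Y/b}\le\exp(2B(e^\lambda-1)/b)$ for $\lambda>0$. Summing over bins and applying Jensen's inequality with $\lambda=p\ln\rho$ gives

$$E\max_gY_g\le2B\,\frac{e^\lambda-1}{\lambda}+\frac{b\ln\bar K}\lambda\le2\rho^pB+\frac{b\ln\bar K}{p\ln\rho}.\tag{6}$$

**Iteration.** Let $D=d/\rho+\ln\bar K/\ln\rho\ge1$ and $e_j=ER_g(\alpha_j)/B$. Insert (5) and (6) into (4), and apply the AM–GM inequality to the square root in (5). We obtain

$$e_j\le\tfrac14e_{j-1}+C(\rho^p+\Gamma D\,2^{-j}),$$

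where $C\ge2^p$ depends only on $p$. Also $e_0\le R(\alpha_0)/(\gamma B)\le2^p\Gamma$. Induction gives $e_j\le2C(\rho^p+\Gamma D2^{-j})$.

The last round satisfies $2^j>m/4$, and $R(\hat\alpha)\le6^pF_\omega^*$. Therefore

$$F_\omega(\hat\alpha)/F_\omega^*\le C_p(\rho^p+\Gamma D/m).$$

Choose $\rho=(r/(2C_p))^{1/p}$, which lies in $[2,d]$ in the stated range. Then $m=\lceil2C_p\Gamma D/r\rceil$ suffices. Rounding is harmless because $\Gamma d/r^{1+1/p}\ge1$ in that range.

The assertion $m^*(r)=0$ follows from Proposition 1(II) and Theorem 2. ∎

## D Proof of Theorem 1: Lower Bound

Take $\gamma_1=\dots=\gamma_{K-1}=\gamma$. The pool has $q\le d$ *cells* with orthonormal features, each of mass $\pi/q$, where $0<\pi<\gamma$. One *easy point* with $h=0$ carries the remaining mass. With $\sigma^2=n\nu$, cell $i$ has variance

$$v_i=\nu/(\nu+\alpha(i))\le1.$$

Any group laws on the cells extend to the prescribed prevalences: give the pair (easy point, $g$) the mass $\gamma_g-P(X\text{ is a cell},G=g)>0$.

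### D.1 Hiding the directions

Let $q=d$, and let $J$ be a uniformly random set of $sd$ cells. Put $P(G=1\mid i)=\eta1[i\in J]$, and divide the remaining probability among the other groups in proportion to their prevalences. The law at the easy point does not depend on $J$. The risks are

$$R=\frac\pi d\sum_iv_i^p,\qquad R_1=\frac{\pi\eta}{\gamma d}\sum_{i\in J}v_i^p,\qquad R_g=\frac\pi{(1-\gamma)d}\sum_i(1-\eta1[i\in J])v_i^p\quad(g\ne1).\tag{7}$$

**Lemma D.1.** *Suppose a rule learns about $J$ only by adaptively testing at most $w<d$ cells for membership. Averaged over $J$,*

$$ER\ge\pi\kappa,\qquad(1-\omega)ER_1\ge\pi\Gamma\eta s\kappa,\qquad\text{where }\ \kappa=\Big(1-\frac wd\Big)\Big(\frac\nu{\nu+1/(d-w)}\Big)^p.$$

*Proof.* Add tests until exactly $w$ distinct cells are tested. By Jensen's inequality, the sum of $v_i^p$ over untested cells is at least $d\kappa$. Given the transcript, all untested cells have the same probability of lying in $J$, and by exchangeability this probability has mean $s$. Substitute in (7). ∎

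Fix an integer $\rho$ with $2\le\rho\le d$ and $(2\rho)^{p+1}\le\Gamma$. Set

$$s=\lfloor d/\rho\rfloor/d\in[1/(2\rho),1/\rho],\qquad\eta=s^{-(p+1)}/\Gamma\le1,\qquad\nu=1/d.$$

The uniform allocation on $J$ has $v_i\le s$ on $J$. So (7) gives $F_\omega^*\le2\pi+\pi\Gamma\eta s^{p+1}=3\pi$.

An annotation at cell $i$ can be simulated with an independent coin of bias $\eta$. On heads, test whether $i\in J$ and return group 1 if so. In every other case, return a group $g\ne1$ with probability $\gamma_g/(1-\gamma)$.

If $\eta m\le d/4$, Markov's inequality shows that with probability at least $1/2$, at most $\lfloor d/2\rfloor$ of the $m$ coins are heads. Conditionally on any such coin sequence, Lemma D.1 applies with $\kappa\ge3^{-p}/2$. So for some $J$ we have $F_\omega(\hat\alpha)\ge\pi(3s)^{-p}/4$. Consequently,

$$m\le\frac{\Gamma d}{4(2\rho)^{p+1}}\quad\Longrightarrow\quad\Pi(m)\ge\frac{(\rho/3)^p}{12}.\tag{8}$$

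### D.2 Hiding the group

Keep the conditions on $\rho$, and suppose $L=\min\{K-1,\lfloor\Gamma\rfloor\}\ge8^4$. Set $q=\rho$, $\nu=1/\rho$ and $\eta=\rho^{p+1}/\Gamma$. Define a law on groups by

$$Q(g)=1[g\le L]/\Gamma+(1-L/\Gamma)\gamma_g.$$

For $g\le L$, the value $Q(g)$ is a common number $q_0\in[1/\Gamma,2/\Gamma]$. For all $g$, we have $Q(g)/\gamma_g\le2/(1-\omega)$.

In instance $(i,g)$, where $g\le L$, cell $i$ has group law $(1-\eta)Q+\eta\delta_g$ and the other cells have law $Q$. Allocating everything to $i$ gives $v_i\le1/\rho$ and $W\le3\pi/(1-\omega)$. Thus

$$F_\omega^*\le4\pi,\qquad\text{while every allocation has}\quad(1-\omega)R_g\ge\pi\rho^pv_i^p.\tag{9}$$

Replace the answers at the easy point by draws from the prevalence vector. This changes the probability of any event by at most $m\pi/(1-\pi)$. We choose $\pi$ to make this at most $1/8$.

Let $P_0$ describe the run in which all cells answer according to $Q$. Put $M=\lfloor4m/\rho\rfloor$ and

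$$\mathcal E_i=\{\text{cell }i\text{ is annotated at most }M\text{ times, and }\hat\alpha(i)\le4/\rho\}.$$

In every run, at least half the cells satisfy both conditions. Fix $i$ with $P_0(\mathcal E_i)\ge1/2$.

Generate each point's answers in advance. The event $\mathcal E_i$ depends on the answers at cell $i$ only through the first $M$. If $n_g$ of these equal $g$, their likelihood ratio under instance $(i,g)$ is

$$\Lambda_g=(1-\eta)^{M-n_g}(1-\eta+\eta/q_0)^{n_g}\le\rho^{(p+2)n_g}.$$

Under that instance, $En_g\le2\eta M\le8m\rho^p/\Gamma$. Suppose that

$$m\le\frac{\Gamma\ln L}{64(p+2)\rho^p\ln\rho}.\tag{10}$$

Markov's inequality then gives $P_{i,g}(\Lambda_g>\sqrt L)\le1/4$. So the truncated average $\bar\Lambda=L^{-1}\sum_{g\le L}\min\{\Lambda_g,\sqrt L\}$ has $E_0\bar\Lambda\ge3/4$.

Each summand is nondecreasing in $n_g$ and has second moment at most $\sqrt L$ under $P_0$. Distinct summands have nonpositive covariance, because one multinomial count is stochastically decreasing in another. Hence $\operatorname{Var}_0\bar\Lambda\le L^{-1/2}$, and

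$$\frac1L\sum_{g\le L}P_{i,g}(\mathcal E_i)\ge E_0[1_{\mathcal E_i}\bar\Lambda]\ge\frac38-L^{-1/4}\ge\frac14.$$

After restoring the easy point, some instance has $P(\mathcal E_i)\ge1/8$. On this event $v_i\ge1/5$. By (9), condition (10) therefore implies $\Pi(m)\ge(\rho/5)^p/32$.

### D.3 Combining the bounds

Take $\rho=\lfloor5(32r)^{1/p}\rfloor+1$. For small enough $c_p$, it meets the conditions of D.1, and both lower bounds on $\Pi(m)$ exceed $r$. Then (8) gives the first term of Theorem 1.

Note that $\bar K\le L+2$. If $L\ge8^4$, then (10) gives the second term. Otherwise $\bar K$ is bounded, and the second term is at most a constant times the first because $r\le d^p$. ∎

## E Proof of Theorem 2

**Upper bound.** Let $g$ be the worst group under $\alpha^\circ$. Thin the event $\{G=g\}$ independently to an event $\mathcal E$ of probability $\gamma$. For any allocation $\alpha$, set

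$$s=\frac{E[v_{\alpha^\circ}^p1_{\mathcal E}]}A,\quad\tau=\frac{E[v_{\alpha^\circ}^{p+1}v_\alpha^{-1}1_{\mathcal E}]}A,\quad x=\frac{E[v_\alpha^p1_{\mathcal E}]}A,\quad y=\frac{E[v_\alpha^p1_{\mathcal E^c}]}A.$$

Then $s\ge\gamma$ and $F_\omega(\alpha^\circ)=A(\omega+\Gamma s)$. The risks conditional on $\mathcal E$ and on $\mathcal E^c$ are averages of group risks, so $F_\omega(\alpha)\ge A\Psi(x,y)$. Hölder's inequality and Proposition 1(I) give

$$s^{p+1}\le x\tau^p,\qquad(1-s)^{p+1}\le y(1-\tau)^p.$$

Since $\Psi$ is nondecreasing, the ratio is at most $\Pi_0$. If $s=1$, then $x\ge1$, and the limit $s=\tau\to1$ in the supremum covers this case.

For the arguments in the definition of $\Pi_0$, convexity gives $\Psi\ge x+y\ge1$, and also $\Psi\ge\Gamma s^{p+1}$. Hence $\Psi\ge\max\{1,\Gamma^{1/(p+1)}s\}$, so $\Pi_0\le1+\Gamma^{p/(p+1)}$.

**Lower bound.** Use the instances of D.1 with $\eta=1$. Lemma D.1 applies with $w=m$, so some $J$ has $F_\omega(\hat\alpha)\ge\pi\kappa(\omega+\Gamma s)$.

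A collector who knows $J$ can spread mass $\tau$ evenly over $J$ and mass $1-\tau$ evenly over the other cells. By (7) and $v_i\le\nu/\alpha(i)$,

$$F_\omega^*\le\pi(\nu d)^p\,\Psi\Big(\frac{s^{p+1}}{\tau^p},\frac{(1-s)^{p+1}}{(1-\tau)^p}\Big).$$

As $\nu\to0$, we have $\kappa/(\nu d)^p\to(1-m/d)^{p+1}$. The admissible values of $s$ become dense as $d\to\infty$. Thus $\liminf\Pi(m)\ge\Pi_0$ when $m=o(d)$.

**Closed form for $p=1$.** Put $x=s^2/\tau$, $y=(1-s)^2/(1-\tau)$, $z=\omega+\Gamma s$ and $T=\omega+\Gamma$. Suppose $a,b\ge\sqrt\omega$ and $\gamma a^2+(1-\gamma)b^2=1$. Bounding the maximum below by a weighted average and then using Cauchy–Schwarz gives

$$\Psi(x,y)\ge a^2x+b^2y\ge(as+b(1-s))^2.\tag{11}$$

The second inequality is tight at $\tau=as/(as+b(1-s))$.

*Case $2\omega(1-\gamma)\le1$.* Let $S=\sqrt{1+(1-\omega)^2(1-\gamma)/\gamma}$. Then $\gamma T+(1-\gamma)\omega=1$ and $\gamma T^2+(1-\gamma)\omega^2=S^2$. Choose

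$$(a,b)=\frac{(S+T,\ S+\omega)}{\sqrt{2S(S+1)}}.$$

These satisfy $\gamma a^2+(1-\gamma)b^2=1$. They also satisfy $a\ge b\ge\sqrt\omega$, because

$$(S+\omega)^2-2\omega S(S+1)=(1-\omega)^2\big(1-2\omega(1-\gamma)\big)/\gamma\ge0.$$

The right side of (11) equals $(S+z)^2/(2S(S+1))$, which is at least $2z/(S+1)$. At $s=\gamma(S+T)/(S+1)$ and the tight $\tau$, we have $z=S$ and $x/\gamma=y/(1-\gamma)$, so every inequality is an equality. Hence $\Pi_0=(S+1)/2$.

*Case $2\omega(1-\gamma)\ge1$.* Choose $(a,b)=(\sqrt T,\sqrt\omega)$. The right side of (11) equals $(z+ab)^2/(a+b)^2$, which is at least $4abz/(a+b)^2$. At $s=b/(a+b)$ and $\tau=1/2$, we have $z=ab$, and the case assumption gives $x/\gamma\ge y/(1-\gamma)$. Every inequality is again an equality, so $\Pi_0=(a+b)^2/(4ab)$. ∎

## F Proofs of Propositions 2 and 3

**Proposition 2.** The lower bound follows from $EW\ge\max_gER_g$.

For the upper bound we use the inequality of Bousquet (2002). Let $Z=\sup_f\sum_if(\xi_i)$, where the $\xi_i$ are i.i.d. and $f$ ranges over a countable class of centered functions with $|f|\le a$ and $\sum_iEf(\xi_i)^2\le v$. Then for $t>0$,

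$$P\big(Z>EZ+\sqrt{2t(v+2aEZ)}+at/3\big)\le e^{-t}.$$

In Appendix C, $Z_g$ is the supremum of $\operatorname{tr}(V(\hat\Sigma-\Sigma))$ over a countable dense set of symmetric contractions $V$. We may take $a=2b$ and $v=bW(\alpha)$. A union bound over groups and integration in $t$ give

$$E\max_gZ_g\le2\max_gEZ_g+\sqrt{2bW(\alpha)(1+\ln K)}+3b(1+\ln K).$$

Now take the maximum over $g$ in (4) before taking expectations. The same iteration applies with $e_j=EW(\alpha_j)/B$ and $D=d/\rho+\ln K$. ∎

**Proposition 3.** For (I) and (II), take $d\ge2$ orthonormal cells and no easy point. The first cell has mass $1-\pi$, and the others share mass $\pi$ equally. Let $G$ be independent of $X$, so that $F_\omega=R$.

The uniform allocation uniquely minimizes $\max_iv_i$. When $\pi=\gamma$, it also uniquely minimizes CVaR. Indeed, CVaR is at least $\max\{v_1^p,\frac1{d-1}\sum_{i>1}v_i^p\}$. This lower bound is uniquely minimized at the uniform allocation, where it is attained.

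Compare with the allocation that gives $\varepsilon$ to the first cell and splits the rest evenly. As $\nu\to0$, the ratio of the two risks tends to a limit of at least

$$\big[(1-\pi)(\varepsilon d)^{-p}+\pi(1-\varepsilon)^{-p}\big]^{-1}.$$

Letting $\pi\to0$ and then $\varepsilon\to1$ proves (I). Taking $\pi=\gamma$, then $d\to\infty$, then $\varepsilon\to0$ gives the lower bound in (II). Conversely, on any instance a CVaR minimizer $\alpha$ satisfies

$$F_\omega(\alpha)\le\operatorname{CVaR}(\alpha)\le\operatorname{CVaR}(\alpha^\circ)\le A/\gamma\le F_\omega^*/\gamma.$$

For (III), use the lower-bound instances of Appendix E. With probability $(1-\pi)^m$, only the easy point is annotated, and Lemma D.1 then applies with $w=0$. The resulting ratio depends on $\pi$ only through this probability, so letting $\pi\to0$ proves the claim. ∎
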